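# The Minimax Error of Estimating Conditional Average Treatment Effects with Missing Treatment Information

Claude

*Autonomous unpublished manuscript*

## Abstract

Many datasets record covariates and outcomes for everyone, but the treatment only for some. For this setting, Kuzmanovic et al. (2023) bound the error of a conditional average treatment effect (CATE) estimate by two factual losses and two distributional distances. In this paper, we derive a finite-sample generalization bound together with a matching lower bound. Our bound allows non-invertible representations, outcome-dependent missingness, and observation probabilities that approach zero. Suppose that the propensity score, the control outcome, and the CATE have smoothness $\alpha$, $\beta$, and $\gamma$ in dimension $d$, that the covariate density is known, and that each of $n$ treatments is observed with probability $n_o/n$. We show that the minimax mean squared error is of order

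$$
n_o^{-2/(2+\frac d\gamma)}+(n_on)^{-2/(2+\frac d\gamma+\frac d{\alpha+\beta})}+n_o^{-4/(\frac d\gamma+\frac{d+4\alpha}{\alpha+\max\{\alpha,\beta\}})}.
$$

Hence, when complete records do not already give the oracle rate, the outcomes of records with missing treatment can improve the rate if and only if $\alpha\ne\beta$. For regular non-constant missingness mechanisms, our bound is optimal up to a constant if $\alpha\ge\beta$, and up to one logarithm otherwise.

## 1 INTRODUCTION

Individualized decisions in medicine and economics rely on estimates of the CATE. The treatment is often the least complete part of the data, for example when it must be reconstructed from a survey or a chart review (Kennedy, 2020).

Kuzmanovic et al. (2023) describe this problem through two covariate shifts: one between treatment arms, and one between records with and without treatment information. Their main theorem concerns outcome models $f_0,f_1$ built on an invertible representation. It bounds the precision in estimation of heterogeneous effect (PEHE) by

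$$
\epsilon_{\rm PEHE}(f_1-f_0)\le2\Big[\epsilon_{\rm F}^{R=1,T=1}+\epsilon_{\rm F}^{R=1,T=0}+B_\Phi\,{\rm IPM}_T+2\,\mathbb P(R=0)\,B_\Phi\,{\rm IPM}_R-4\sigma_Y^2\Big].\tag{1}
$$

Here, the $\epsilon_{\rm F}$ are factual losses on complete records, the two integral probability metrics (IPMs) measure the shifts, $B_\Phi$ is a norm of the loss, and $\sigma_Y^2$ is a noise level.

This bound has three limitations. It gives no rate in the sample size. It is never smaller than the error of the outcome models, even if the CATE is much simpler than they are. Finally, it does not use the outcomes of records with missing treatment. We show that each of the last two limitations can cost a power of the sample size, and we determine the best possible rate.

Our main **contributions** are:

1. We prove a generalization bound that needs no invertibility and holds under a weaker missingness assumption than (1) (Theorem 1 and Corollary 1).
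2. We prove a lower bound for each fixed missingness mechanism (Theorem 2). For constant observation probability, this gives the minimax PEHE for all $\alpha,\beta>0$ and $\gamma\ge\beta$ (Corollary 2).
3. We construct an estimator that attains the bound. Its new step uses fine-scale variation of the *outcomes* in place of fine-scale variation of the propensity score, which the few observed treatments cannot reveal.

## 2 RELATED WORK

Three lines of research bear on our result.

**(i) Causal inference with missing treatments.** Kennedy (2020) develops efficient estimators of average effects. Kuzmanovic et al. (2023) introduce the CATE problem and prove (1). Later work studies identification under nonignorable missingness (Zuo et al., 2026), policy learning (Sundberg et al., 2026), and Bayesian imputation (Lim and Reiter, 2026).

To our knowledge, the minimax PEHE in this setting was not known. From this literature, we borrow augmented inverse probability weighting (Robins et al., 1994; Kennedy, 2020).

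**(ii) Generalization bounds for CATE.** Bound (1) extends the bound of Shalit et al. (2017). With fully observed treatments, refinements use weights (Johansson et al., 2022) or the $\chi^2$-divergence (Csillag et al., 2024).

All of these bounds contain the losses of the outcome models, whereas ours does not.

**(iii) Optimal rates with complete data.** Kennedy (2023) obtains fast rates with doubly robust learners. Kennedy et al. (2024) find the pointwise minimax rate by localizing the second-order estimators and mixture lower bounds of Robins et al. (2008, 2009). Liu and Neykov (2026) obtain the rate under integrated loss. Hou and Li (2026) prove the pointwise lower bound under a uniform covariate density, and show that an unknown rough density can slow the rate.

These are the closest results to ours, and their rate is our special case $n_o=n$. Our first estimating equation is a two-resolution version of that of Kennedy et al. (2024). For $\alpha\ge\beta$, our third exponent also occurs in their alternative model with a smooth $\mathbb E[Y\mid X]$. The rate with missing treatments, the second estimating equation, and the exponent for $\beta>\alpha$ are new. Our lower bound combines Assouad's lemma with mixtures, as in Bonvini et al. (2023). It also uses clusters of nearby design points, a device familiar from variance estimation (Shen et al., 2020).

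## 3 PROBLEM SETUP

An individual has covariates $X\in\mathcal X$, a treatment $T\in\{0,1\}$, potential outcomes $Y_0,Y_1\in[-1,1]$, and an outcome $Y$. The indicator $R$ equals one if $T$ is recorded. The data are $n$ independent copies of $(X,Y,R,RT)$. We write

$$
e(x)=\mathbb P(T=1\mid x),\quad m_0(x)=\mathbb E[Y_0\mid x],\quad m_1(x)=\mathbb E[Y_1\mid x],\quad\tau=m_1-m_0,
$$

as well as $r(x,y)=\mathbb P(R=1\mid x,y)$ and $\pi(x,y)=\mathbb P(T=1\mid x,y)$. With $\|\cdot\|_X$ the $L^2$-norm under the law of $X$, the error of a CATE estimate $f$ is $\epsilon_{\rm PEHE}(f)=\|f-\tau\|_X^2$.

**Assumption 1** *(Identification).* $Y=Y_T$, $\;0<e(X)<1$, and $(Y_0,Y_1)\perp T\mid X$.

**Assumption 2** *(Missing at random).* $R\perp T\mid X,Y$.

Assumption 2 is weaker than the condition $R\perp(T,Y_0,Y_1)\mid X$ behind (1), since it lets missingness depend on the outcome.

We fix $d\in\mathbb N$, $\alpha,\beta>0$, $\gamma\ge\beta$, and $L\ge4$, and put $s=\max\{\alpha,\beta\}$. The constants $c,C>0$, and those implicit in $\lesssim$, $\asymp$, and $O(\cdot)$, depend only on $(d,\alpha,\beta,\gamma,L)$. The Hölder ball $H^b(L)$ contains the functions on $[0,1]^d$ whose derivatives up to order $\lceil b\rceil-1$ are bounded by $L$, and whose derivatives of that order are $(b-\lceil b\rceil+1)$-Hölder with constant $L$.

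A *representation* is a measurable map $\Phi:\mathcal X\to[0,1]^d$, not necessarily invertible. Let $Z=\Phi(X)$ have density $p$, and let $g(z)=\mathbb E[(T,Y,TY)\mid Z=z]$. Our estimator takes as input $\Phi$ and possibly misspecified working models $\hat p$, $\hat r$, $\hat\pi\in[0,1]$, and $\hat g\in[-1,1]^3$. It also takes an *observation profile* $\rho:[0,1]^d\to[0,1]$, positive almost everywhere, which describes where treatments are recorded. These inputs are fixed, or fitted on separate data on which we condition. For a cube $Q$, let $h_Q$ be its side length and $\rho_Q=\sup_Q\rho$.

**Assumption 3** *(Design).*

1. $1/L\le p,\hat p\le L$.
2. $\hat r(x,y)\ge\rho(\Phi(x))$ and $r\le L\hat r$.
3. Every dyadic cube $Q\ne[0,1]^d$, with parent $Q^+$, contains a cube $Q'$ of side at least $h_Q/L$ on which $\rho\ge\rho_{Q^+}/L$.

The third condition holds for constant profiles. For suitable $L$, it also holds for profiles such as $\rho(z)=z_1^b$, under which part of the population almost never reports its treatment.

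Our bound has three terms.

**Representation error.** Let $\mathcal S$ be the set of triples $(\bar e,\bar\mu,\bar\tau)\in H^\alpha(L)\times H^\beta(L)\times H^\gamma(L)$ with $1/L\le\bar e\le1-1/L$. We define

$$
\epsilon_{\rm rep}=\inf_{\mathcal S}\big\{\|e-\bar e\circ\Phi\|_X^2+\|m_0-\bar\mu\circ\Phi\|_X^2+\|\tau-\bar\tau\circ\Phi\|_X^2\big\}.
$$

This term accounts for information lost by $\Phi$ and for any lack of smoothness or overlap.

**Balancing error.** The imbalance that remains after re-weighting enters through

$$
\epsilon_{\rm bal}=\mathbb E\big[(r/\hat r-1)^2(\pi-\hat\pi)^2\big]+\mathbb E\big[(p/\hat p-1)^2\,\|g-\hat g\|_{\mathbb R^3}^2\big].
$$

Each summand vanishes if either of its two working models is correct. In particular, $\epsilon_{\rm bal}=0$ if $r$ and $p$ are known, however large the shift.

**Estimation error.** Put

$$
\kappa_1=2+\frac d\gamma,\qquad\kappa_2=2+\frac d\gamma+\frac d{\alpha+\beta},\qquad\kappa_3=\frac d\gamma+\frac{d+4\alpha}{\alpha+s},
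$$

and $\Delta(k)=\max\{k^{-1/\kappa_1},(kn)^{-1/\kappa_2},k^{-2/\kappa_3}\}$. We call a dyadic cube $Q$ *resolved* if $h_Q^\gamma\ge\Delta(n\rho_Q)$. With $h=h_Q$, $D=h^\gamma$, and $k=n\rho_Q$, this means

$$
\text{(a) }kh^dD^2\ge1,\qquad\text{(b) }knh^dD^{2+\frac d{\alpha+\beta}}\ge1,\qquad\text{(c) }k^2h^dD^{\frac{d+4\alpha}{\alpha+s}}\ge1.\tag{2}
$$

Starting from $[0,1]^d$, we split resolved cubes into their $2^d$ children until none is left. This gives a partition $\mathcal Q$. By (2a), all its sides are at least $n^{-1/(2\gamma+d)}/2$. We define

$$
\epsilon_{\rm est}=\sum_{Q\in\mathcal Q}h_Q^{d+2\gamma}.
$$

The cubes are large where treatments are rarely recorded. If $\rho$ is constant and $n_o=n\rho\ge1$, then $\epsilon_{\rm est}\asymp\Delta(n_o)^2$.

## 4 THEORY: GENERALIZATION BOUND

We estimate the CATE by a polynomial on each cube of $\mathcal Q$. The derivation has three steps:

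- *Step 1.* We correct for the missingness shift and obtain noisy observations of the three components of $g$ (Lemma 1).
- *Step 2.* We correct for the treatment shift and obtain a pilot whose error grows with the size of the effect (Lemma 2).
- *Step 3.* Where the effect is large, we use the outcomes to remove this additional error (Lemma 3).

The lemmas lead to Theorem 1, and Theorem 2 shows that it is sharp. Proofs are in Supplements A and B.

Let $\zeta=2\alpha/(\alpha+s)\in(0,1]$, and let $M$ be the least odd integer with $M\ge2/\zeta$. All subsamples below are disjoint and have size $\lfloor n/(4M)\rfloor\ge1$. Fix a cube $Q\in\mathcal Q$ other than $[0,1]^d$, and put

$$
h=h_Q,\quad D=h^\gamma,\quad k=n\rho_{Q^+},\quad\sigma_1=\sigma_3=(kh^d)^{-1/2},\quad\sigma_2=(nh^d)^{-1/2}.
$$

The symbols $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to the uniform distribution on $Q'$. Let $\mathcal P_j$ be the polynomials of degree at most $j$, with norm $|q|=\sup_{z\in Q'}|q(z)|$, and let $\ell=\lceil\max\{\alpha,\gamma\}\rceil$.

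For the analysis only, fix $(\bar e,\bar\mu,\bar\tau)\in\mathcal S$, and let $\bar\epsilon$ be the value of the expression minimized in $\epsilon_{\rm rep}$. Put

$$
\bar g=(\bar e,\ \bar\mu+\bar e\bar\tau,\ \bar e(\bar\mu+\bar\tau)).
$$

Let $\theta^*\in\mathcal P_\ell$ be the Taylor polynomial of $\bar\tau$ of order $\lceil\gamma\rceil-1$ at the center of $Q$. Then $\bar\tau-\theta^*=O(D)$ on $Q$, and $|\theta^*|\le L\exp(d)$.

**Step 1.** Let $T^\dagger=\hat\pi+R(T-\hat\pi)/\hat r$, with the working models evaluated at $(X,Y)$, and let $W=(T^\dagger,Y,T^\dagger Y)$. For a subsample $I$, a function $f$, and $l=1,2,3$, define

$$
G_l(f)=\langle f,\hat g_l\rangle+\frac1{\#I}\sum_{i\in I}\frac{\mathbf 1\{Z_i\in Q'\}f(Z_i)}{{\rm vol}(Q')\,\hat p(Z_i)}\big(W_{il}-\hat g_l(Z_i)\big).
$$

**Lemma 1.** *There is a function $\tilde g:[0,1]^d\to\mathbb R^3$, bounded by $C$, such that*

$$
\mathbb E\,G_l(f)=\langle f,\tilde g_l\rangle,\qquad{\rm Var}\,G_l(f)\lesssim\sigma_l^2\|f\|^2.
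$$

*Moreover, $\chi_Q=\sum_l\|\tilde g_l-\bar g_l\|$ satisfies $\sum_Qh_Q^d\chi_Q^2\lesssim\bar\epsilon+\epsilon_{\rm bal}$.*

The second component has the smallest noise, because every record contributes to it.

**Step 2.** For $\delta=2^{-j}h_{Q'}$ with $j\in\{0,1,\dots\}$, divide $Q'$ into cells of side $\delta$. Let $\Pi_\delta$ be the orthogonal projection onto the functions that belong to $\mathcal P_{4\ell}$ on each cell, and let $J_\delta$ be its rank. Write $[u]$ for the largest such side that does not exceed $u$. We use the two resolutions

$$
\delta_1=[D^{1/(\alpha+s)}]\ \ge\ \delta_2=[D^{1/(\alpha+\beta)}],
$$

with projections $\Pi_1,\Pi_2$ and ranks $J_1,J_2$. For any triple of functions $g$, define

$$
A_g(\theta;q)=\langle q,g_3-\theta g_1\rangle-\langle\Pi_2(qg_1),g_2\rangle+\langle\Pi_1(qg_1),\theta g_1\rangle.
$$

Its empirical version $\hat A$ uses copies $G,G'$ from two subsamples. We replace each linear term $\langle f,g_l\rangle$ by $G_l(f)$. We replace each bilinear term $\langle\Pi(fg_l),f'g_{l'}\rangle$ by

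$$
\sum_jG_l(f\phi_j)\,G'_{l'}(f'\phi_j),\tag{3}
$$

where $(\phi_j)$ is an orthonormal basis of the range of $\Pi$. The pilot is

$$
\tilde\theta\in\arg\min_{\theta\in\mathcal P_\ell,\ |\theta|\le L\exp(d)}\ \ \max_{q\in\mathcal P_\ell,\ |q|\le1}|\hat A(\theta;q)|.\tag{4}
$$

All minimizers are chosen measurably. Put $t=|\tilde\theta|$ and $\eta=\sigma_1^2\sqrt{J_1}$.

**Lemma 2.** *We have $\eta\lesssim D^\zeta$. If $h\le c$ and $1\le w\le cD^{-\zeta}$, then, with probability at least $1-w^{-2}$,*

$$
|\tilde\theta-\theta^*|\le C(\chi_Q+wD+w\eta t).
$$

**Step 3.** The term $\eta t$ comes from the last part of $A_g$, whose estimation needs two observed treatments in the same cell. It is harmless if $\alpha\ge\beta$ or $\eta t\le D$. In these cases, we set $\hat\theta=\tilde\theta$.

Otherwise, $\bar\mu$ is smoother than $\bar e$ and the effect is large. At fine scales, $\bar g_2=\bar\mu+\bar\tau\bar e$ is then a good substitute for $\bar\tau\bar e$, and observing it requires no treatment information. Accordingly, let

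$$
\delta=\max\{\delta_2,[(tD)^{1/(2\beta)}]\},\qquad\Gamma=\Pi_2-\Pi_\delta,
$$

so that $\Gamma$ is an orthogonal projection. Define

$$
B_g(\theta;q)=\langle q\theta,g_3-\theta g_1\rangle-\big\langle\Pi_\delta(q\theta g_1)+\Gamma(qg_2),\ g_2-\theta g_1\big\rangle.
$$

We form $\hat B$ as in (3) from two new subsamples, and set

$$
\hat\theta\in\arg\min_{\theta\in\mathcal P_\ell,\ |\theta-\tilde\theta|\le t/2}\ \ \max_{q\in\mathcal P_{2\ell},\ |q|\le1}|\hat B(\theta;q)|.\tag{5}
$$

**Lemma 3.** *If $h\le c$ and $1\le w\le cD^{-\zeta}$, then, with probability at least $1-2w^{-2}$,*

$$
|\hat\theta-\theta^*|\le C(\chi_Q+wD).
$$

Our estimator $\hat\tau$ is a clipped median of $M$ copies of $\hat\theta$ (Algorithm 1). We can now state the main result.

**Theorem 1.** *Under Assumptions 1–3, for every $n\ge1$,*

$$
\mathbb E\,\epsilon_{\rm PEHE}(\hat\tau)\le C\,(\epsilon_{\rm est}+\epsilon_{\rm rep}+\epsilon_{\rm bal}).
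$$

Bound (1) applies to arbitrary hypotheses. Theorem 1 yields a bound of the same scope, by the triangle inequality with $\Xi=\|\hat\tau-\tau\|_X$.

**Corollary 1.** *There is a random variable $\Xi$ with $\mathbb E\,\Xi^2\le C(\epsilon_{\rm est}+\epsilon_{\rm rep}+\epsilon_{\rm bal})$ such that, simultaneously for all square-integrable $f_0,f_1$,*

$$
\Big|\sqrt{\epsilon_{\rm PEHE}(f_1-f_0)}-\|f_1-f_0-\hat\tau\|_X\Big|\le\Xi.
$$

The norm involves only the data and the covariate distribution. The bound is two-sided and has leading constant one. On the root scale, it never exceeds (1) by more than $2\Xi$.

**Theorem 2.** *Fix the law of $X$, a representation with $1/L\le p\le L$, and a mechanism $r(x,y)\le L\rho(\Phi(x))$. Let $\mathcal M$ contain all distributions with these components that satisfy Assumptions 1 and 2 and have $\epsilon_{\rm rep}=0$. If $\alpha\ge\beta$ or $\rho$ is constant, then*

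$$
\inf_{\hat f}\sup_{\mathcal M}\mathbb E\,\epsilon_{\rm PEHE}(\hat f)\ge c\,\epsilon_{\rm est}.
$$

*In all other cases, the same holds with $\epsilon_{\rm est}/\log(2n)$ on the right. The estimators $\hat f$ may know $\Phi$, $r$, and the law of $X$.*

Suppose that Assumption 3 holds with $\hat p=p$ and $\hat r=r$, and that $r\le L\rho\circ\Phi$. Then the two theorems match, up to the logarithm in the case indicated. Thus, $\epsilon_{\rm est}$ is the statistical cost of the given missingness mechanism. The upper bound keeps this order for estimated $\hat p$ and $\hat r$ whenever $\epsilon_{\rm bal}\lesssim\epsilon_{\rm est}$.

## 5 CATE ESTIMATION ALGORITHM

Algorithm 1 assembles the three steps. The final median is the classical device for improving a weak tail bound (Nemirovsky and Yudin, 1983).

> **Algorithm 1.**
>
> *Input:* the data, $\Phi$, $\rho$, the working models, and $(\alpha,\beta,\gamma,L)$.
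>
> 1. Compute $\mathcal Q$. If it has only one cube, or if $n<4M$, return $\hat\tau=0$.
> 2. Form $M$ groups, each consisting of four subsamples.
> 3. For each cube and group, compute the pilot (4) from the first two subsamples.
> 4. If $\beta>\alpha$ and $\eta t>D$, compute $\hat\theta$ by (5) from the other two subsamples. Otherwise, keep the pilot.
> 5. For $\Phi(x)\in Q$, return as $\hat\tau(x)$ the median of the $M$ values $\hat\theta(\Phi(x))$, clipped to $[-L,L]$.

## 6 COMPARISON WITH BASELINES

**Baselines.** We compare our rate with the limits of two families of methods. The first ignores the outcomes of records with missing treatment. It includes the optimal complete-data estimators, applied after deletion or re-weighting. The second controls the PEHE through the errors of the outcome models. It includes (1), whose proof shows that its right-hand side is at least $2\|f_0-m_0\|_X^2+2\|f_1-m_1\|_X^2$.

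**Corollary 2.** *Let $r\equiv\rho\equiv n_o/n$ with $1\le n_o\le n$, and let $p\in[1/L,L]$ be known. Over $\mathcal M$, the following hold.*

1. *The minimax PEHE is of order $n_o^{-2/\kappa_1}+(n_on)^{-2/\kappa_2}+n_o^{-4/\kappa_3}$.*
2. *Every estimator that ignores the outcomes with $R=0$ has worst-case expected PEHE at least $c(n_o^{-2/\kappa_1}+n_o^{-4/\kappa_2})$.*
3. *All estimators $\hat f_0,\hat f_1$, even those that use all the data, satisfy*

$$
\sup_{\mathcal M}\mathbb E\big[\|\hat f_0-m_0\|_X^2+\|\hat f_1-m_1\|_X^2\big]\ge c\big(n_o^{-\frac{2s}{2s+d}}+n^{-\frac{2\beta}{2\beta+d}}\big).
$$

**Results.** We have $\kappa_3\le\kappa_2$, with equality exactly when $\alpha=\beta$. Suppose that $n/n_o$ grows polynomially in $n_o$. Then the rate in part 1 is polynomially smaller than the rate in part 2 if and only if $\alpha\ne\beta$ and $\kappa_2>2\kappa_1$. The latter condition says that complete records alone miss the oracle rate $n_o^{-2/\kappa_1}$. With all records, the oracle rate is attained if and only if $\kappa_3\le2\kappa_1$ and $n\gtrsim n_o^{\kappa_2/\kappa_1-1}$.

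If $\gamma>s$, our rate is polynomially smaller than the rate in part 3, and hence than any rate obtainable from (1). Indeed, we then have

$$
\kappa_1<2+d/s,\qquad\kappa_3<4+2d/s,\qquad\kappa_2<4+d/s+d/\beta,
$$

while the sum in part 3 is at least $(n_on)^{-2/(4+d/s+d/\beta)}$. Table 1 gives examples.

| $(\alpha,\beta)$ | $(1,\tfrac12)$ | $(\tfrac34,\tfrac34)$ | $(\tfrac12,1)$ |
|---|---|---|---|
| Bound (1), at best | $1/5$ | $3/19$ | $1/5$ |
| Complete records only, at best | $3/7$ | $3/7$ | $3/7$ |
| **Theorem 1 (optimal)** | $\mathbf{1/2}$ | $\mathbf{3/7}$ | $\mathbf{6/13}$ |

*Table 1: Exponent $b$ in the worst-case PEHE bound $n_o^{-b}$, for $d=8$, $\gamma=4$, and $n=n_o^2$. Larger is better.*

## 7 DISCUSSION

We determined how accurately the CATE can be estimated from data with missing treatments. Incomplete records help in two ways. If the control outcome is rougher than the propensity score, they let us remove its fine-scale variation. If the propensity score is rougher, they reveal its fine-scale variation wherever the effect is large enough for that variation to matter.

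Our results have limitations. Unlike (1), Theorem 1 requires bounded outcomes and Assumption 3. Its optimality requires a small balancing error, and the results of Hou and Li (2026) indicate that some such condition is needed even with complete data. The algorithm uses the smoothness indices, and we have not evaluated it empirically. Finally, a logarithmic gap remains for non-constant profiles when $\beta>\alpha$.

## A PROOF OF THEOREM 1

### A.1 Preliminaries

**Polynomials.** For polynomials of degree at most $4\ell$, rescaling $Q'$ to the unit cube and using compactness gives

$$
\|q\|\asymp|q|,\qquad\sup_{z\in Q}|q(z)|\lesssim|q|,\qquad|qq'|\gtrsim|q|\,|q'|.\tag{6}
$$

The last relation holds because a product of nonzero polynomials is nonzero. In the basis of rescaled monomials, the coefficients of $q$ are $O(|q|)$.

**Approximation.** Write $\Pi^\perp$ for the identity minus $\Pi$. Let $f\in H^b(L)$ with $b\le\ell$, and let $q\in\mathcal P_{3\ell}$. Multiplying the Taylor polynomial of $f$ on each cell by $q$ shows that, for every grid side $\delta$,

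$$
\|\Pi_\delta^\perp(qf)\|\lesssim|q|\,\delta^b.\tag{7}
$$

Put $v=\bar e(1-\bar e)$, so that $v\ge c$. For $\theta\in\mathcal P_\ell$, put

$$
u_\theta=\bar g_2-\theta\bar e=\bar\mu+(\bar\tau-\theta^*)\bar e+(\theta^*-\theta)\bar e.
$$

Direct expansion and (7) give, for $q\in\mathcal P_{2\ell}$ with $|q|\le1$,

$$
\bar g_3-\theta\bar g_1=\bar eu_\theta+v(\bar\tau-\theta),\qquad\|\Pi_\delta^\perp(qu_\theta)\|\lesssim\delta^\beta+D+\delta^\alpha|\theta-\theta^*|.\tag{8}
$$

**Noise levels.** The parent $Q^+$ is resolved and has side $2h$. Hence, (2) holds for $k=n\rho_{Q^+}$ with $\gtrsim$ in place of $\ge$. Since $J_{[u]}\lesssim1+h^du^{-d}$, we obtain

$$
\begin{aligned}
\sigma_2&\le\sigma_1\lesssim D,\\
\sigma_1^2\sigma_2^2J_2&\lesssim D^4+\frac{D^{-d/(\alpha+\beta)}}{knh^d}\lesssim D^2,\\
\eta^2&\lesssim D^4+\frac{D^{-d/(\alpha+s)}}{k^2h^d}\lesssim D^{2\zeta}.
\end{aligned}\tag{9}
$$

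### A.2 Proof of Lemma 1

The formula for the mean holds with $\tilde g=\hat g+(p/\hat p)(\mathbb E[W\mid Z]-\hat g)$. By Assumption 2,

$$
\mathbb E[T^\dagger-T\mid X,Y]=(r/\hat r-1)(\pi-\hat\pi).
$$

Thus, $\tilde g$ is bounded by Assumption 3. Furthermore,

$$
\tilde g-g=(p/\hat p-1)(g-\hat g)+(p/\hat p)\,\mathbb E\big[(r/\hat r-1)(\pi-\hat\pi)\,(1,0,Y)\mid Z\big].
$$

Jensen's inequality gives $\mathbb E\|\tilde g(Z)-g(Z)\|_{\mathbb R^3}^2\lesssim\epsilon_{\rm bal}$.

By Assumption 1, $g(Z)$ is the conditional expectation of $(e,\,m_0+e\tau,\,e(m_0+\tau))(X)$ given $Z$. All functions involved are bounded, so $\mathbb E\|g(Z)-\bar g(Z)\|_{\mathbb R^3}^2\lesssim\bar\epsilon$. The cubes $Q'$ have disjoint interiors, $h_Q^d\le L^d{\rm vol}(Q')$, and $p\ge1/L$. This proves the bound on $\sum_Qh_Q^d\chi_Q^2$.

For $Z\in Q'$, Assumption 3 gives $\mathbb E[(T^\dagger)^2\mid X,Y]\lesssim1+r/\hat r^2\lesssim1/\rho_{Q^+}$. Therefore, ${\rm Var}\,G_l(f)\lesssim\|f\|^2/(nh^d\rho_{Q^+})$ for $l=1,3$. For $l=2$, the factor $\rho_{Q^+}$ is absent because $Y$ is bounded. ∎

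We record a consequence for bilinear terms. If $U,U'$ are independent random vectors with means $u,u'$ and covariances $\Sigma,\Sigma'$, then

$$
{\rm Var}(U^\top U')=u'^\top\Sigma u'+u^\top\Sigma'u+{\rm tr}(\Sigma\Sigma').
$$

If $|f|\le1$, the covariance of $(G_l(f\phi_j))_j$ has operator norm $O(\sigma_l^2)$ by Lemma 1. So, for $|f|,|f'|\le1$, the statistic (3) has mean $\langle\Pi(f\tilde g_l),f'\tilde g_{l'}\rangle$ and standard deviation at most

$$
C\Big(\sigma_l\|\Pi(f'\tilde g_{l'})\|+\sigma_{l'}\|\Pi(f\tilde g_l)\|+\sigma_l\sigma_{l'}\sqrt{{\rm rank}\,\Pi}\Big).\tag{10}
$$

### A.3 Proof of Lemma 2

The bound on $\eta$ is in (9). Let $\theta$ and $q$ range over the sets in (4).

*Bias.* By (8),

$$
A_{\bar g}(\theta;q)=\langle qv,\bar\tau-\theta\rangle+\langle\Pi_2^\perp(q\bar e),\Pi_2^\perp u_\theta\rangle-\langle(\Pi_2-\Pi_1)(q\bar e),\theta\bar e\rangle.
$$

The second term is $O(D+h^{2\alpha}|\theta-\theta^*|)$ by (7), (8), and $\delta_2^{\alpha+\beta}\le D$. The third vanishes if $\beta\ge\alpha$. Otherwise, (7) applied to both factors bounds it by $C\delta_1^{2\alpha}\le CD$. Also, $A_{\tilde g}-A_{\bar g}=O(\chi_Q)$, because projections are contractions and both triples are bounded.

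*Noise.* Expand $q$ and $\theta$ in rescaled monomials. Then $\hat A-A_{\tilde g}$ is a linear combination of $O(1)$ centered statistics that do not depend on $(\theta,q)$. By (9) and (10), those arising from the last term of $A_g$ have standard deviation $O(D+\eta)$ and coefficients $O(|\theta|)$. All others have standard deviation $O(D)$ and coefficients $O(1)$.

Summing their normalized absolute values gives a variable $V_1$ with $\mathbb EV_1^2\le1$ such that, on $\{V_1\le w\}$ and uniformly in $(\theta,q)$,

$$
\big|\hat A(\theta;q)-\langle qv,\theta^*-\theta\rangle\big|\lesssim\chi_Q+w(D+\eta|\theta|)+h^{2\alpha}|\theta-\theta^*|.
$$

This event has probability at least $1-w^{-2}$.

*Conclusion.* If $\tilde\theta\ne\theta^*$, take $q=(\theta^*-\tilde\theta)/|\theta^*-\tilde\theta|$. By (6), $\langle qv,\theta^*-\tilde\theta\rangle\gtrsim|\tilde\theta-\theta^*|$. The objective in (4) is no larger at $\tilde\theta$ than at $\theta^*$, and $|\theta^*|\le t+|\tilde\theta-\theta^*|$. Hence,

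$$
|\tilde\theta-\theta^*|\lesssim\chi_Q+wD+w\eta t+(w\eta+h^{2\alpha})|\tilde\theta-\theta^*|.
$$

For a small enough constant $c$ in the lemma, the last term can be absorbed into the left-hand side. ∎

### A.4 Proof of Lemma 3

Condition on the first two subsamples, and suppose that the event of Lemma 2 holds. If $\alpha\ge\beta$, then $\zeta=1$ and $\eta t\lesssim D$. So the claim is immediate whenever the pilot is kept. From now on, let $\beta>\alpha$ and $\eta t>D$.

*Localization.* Lemma 2 gives $|\tilde\theta-\theta^*|\le C_1(\chi_Q+w\eta t)$ for a constant $C_1$. By decreasing $c$, we ensure $C_1w\eta\le1/4$. If $C_1\chi_Q>t/4$, then

$$
|\hat\theta-\theta^*|\le t/2+C_1\chi_Q+t/4\lesssim\chi_Q,
$$

and we are done. We may therefore assume $C_1\chi_Q\le t/4$. Then $\theta^*$ is feasible in (5), and every feasible $\theta$ satisfies

$$
t/2\le|\theta|\le3t/2,\qquad|\theta-\theta^*|\le t.
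$$

Below, $\theta$ and $q$ range over the sets in (5).

*Scales.* By (9), $t>D/\eta\gtrsim D^{1-\zeta}\ge D$. We claim that

$$
\delta^{2\beta}\lesssim tD,\qquad\sigma_2^2\sqrt{J_2}\lesssim tD,\qquad t\sigma_1^2\sqrt{J_\delta}\lesssim D.\tag{11}
$$

The first relation follows from the definition of $\delta$ and from $\delta_2^{2\beta}\le D^{2-\zeta}\lesssim tD$. For the second, $J_1=J_2$ gives

$$
\sigma_2^2\sqrt{J_2}=\sigma_1^2\sigma_2^2J_2/\eta\lesssim D^2/\eta<tD.
$$

For the third, we have

$$
t^2\sigma_1^4J_\delta\lesssim D^4+\frac{t^{2-d/(2\beta)}D^{-d/(2\beta)}}{k^2h^d}.
$$

If $d\ge4\beta$, we insert $t\gtrsim D^{1-\zeta}$. The fraction is then at most $CD^{2-(d+4\alpha)/(\alpha+\beta)}/(k^2h^d)$, which is $O(D^2)$ by (2c). If $d<4\beta$, we use $t\lesssim1$. The fraction is then at most $CD^{-2}h^d\sigma_1^4\lesssim D^2$. This proves (11).

*Bias.* Substituting $q\bar g_2=q\theta\bar e+qu_\theta$ and using (8) gives the key identity

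$$
B_{\bar g}(\theta;q)=\langle q\theta v,\bar\tau-\theta\rangle+\langle\Pi_2^\perp(q\theta\bar e),\Pi_2^\perp u_\theta\rangle-\langle\Gamma(qu_\theta),\Gamma u_\theta\rangle.
$$

Since $\|\Gamma f\|\le\|\Pi_\delta^\perp f\|$, relations (8) and (11) imply

$$
\|\Gamma(qu_\theta)\|\lesssim\sqrt{tD}+h^\alpha|\theta-\theta^*|\lesssim t.\tag{12}
$$

We bound the second term of the identity by (7) and (8), and the third by (12). This yields

$$
B_{\bar g}(\theta;q)=\langle q\theta v,\theta^*-\theta\rangle+O\big(tD+th^{2\alpha}|\theta-\theta^*|\big).
$$

Relation (12) and $\chi_Q\lesssim t$ also give

$$
\|\Gamma(q\bar g_2)\|+\|\Gamma(q\tilde g_2)\|\lesssim t.\tag{13}
$$

Every term of $B_g$ contains a factor $\theta$, except $\langle\Gamma(qg_2),\Gamma g_2\rangle$. Applying (13) to this term shows that $B_{\tilde g}-B_{\bar g}=O(t\chi_Q)$.

*Noise.* Expand $q$ and $\theta/t$ in rescaled monomials. By Lemma 1, (10), and (13), the resulting statistics, including their powers of $t$, have standard deviations of at most the following orders.

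| Term | Standard deviation |
|---|---|
| $\langle q\theta,g_3-\theta g_1\rangle$ | $t\sigma_1$ |
| $\langle\Pi_\delta(q\theta g_1),g_2\rangle$ and $\langle\Gamma(qg_2),\theta g_1\rangle$ | $t(\sigma_1+\sigma_1\sigma_2\sqrt{J_2})$ |
| $\langle\Pi_\delta(q\theta g_1),\theta g_1\rangle$ | $t^2(\sigma_1+\sigma_1^2\sqrt{J_\delta})$ |
| $\langle\Gamma(qg_2),g_2\rangle$ | $t\sigma_2+\sigma_2^2\sqrt{J_2}$ |

Each entry is $O(tD)$ by (9) and (11). As in the proof of Lemma 2, with conditional probability at least $1-w^{-2}$ and uniformly in $(\theta,q)$,

$$
\big|\hat B(\theta;q)-\langle q\theta v,\theta^*-\theta\rangle\big|\lesssim t\big(\chi_Q+wD+h^{2\alpha}|\theta-\theta^*|\big).
$$

*Conclusion.* If $\hat\theta\ne\theta^*$, take

$$
q=\frac{\hat\theta\,(\theta^*-\hat\theta)}{|\hat\theta|\,|\theta^*-\hat\theta|}\in\mathcal P_{2\ell}.
$$

Then $|q|\le1$, and (6) gives $\langle q\hat\theta v,\theta^*-\hat\theta\rangle\gtrsim t|\hat\theta-\theta^*|$. Comparing the objective in (5) at $\hat\theta$ and $\theta^*$, and dividing by $t$, gives

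$$
|\hat\theta-\theta^*|\lesssim\chi_Q+wD+h^{2\alpha}|\hat\theta-\theta^*|.
$$

Absorbing the last term completes the proof. ∎

### A.5 Completing the proof

We view $\hat\tau$ as a function of $z$ and put $F(z)=|\hat\tau(z)-\bar\tau(z)|\le2L$. If $h_Q$ exceeds a small constant, then $F^2\lesssim h_Q^{2\gamma}$ on $Q$. This also covers the cases in which Algorithm 1 returns zero.

On any other cube, put $w_0=cD^{-\zeta}\ge1$. The median deviates from $\theta^*(z)$ by more than a given amount only if at least half of the $M$ independent copies do. Clipping does not increase the distance to $\bar\tau(z)$. Thus, Lemma 3 and (6) give, for $z\in Q$ and $1\le w\le w_0$,

$$
\mathbb P\big(F(z)>C(\chi_Q+wD)\big)\le2^M(2w^{-2})^{M/2}.
$$

Since $M\ge3$ and $M\zeta\ge2$, integration yields

$$
\mathbb EF(z)^2\lesssim\chi_Q^2+D^2+D^2\int_1^{w_0}w^{1-M}\,{\rm d}w+w_0^{-M}\lesssim\chi_Q^2+D^2.
$$

We integrate against $p\le L$, sum over the cubes, and apply Lemma 1. Together with $\|\tau-\bar\tau\circ\Phi\|_X^2\le\bar\epsilon$, this gives

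$$
\mathbb E\,\epsilon_{\rm PEHE}(\hat\tau)\lesssim\epsilon_{\rm est}+\bar\epsilon+\epsilon_{\rm bal}.
$$

The estimator does not depend on the triple in $\mathcal S$, so we may take the infimum over it. ∎

## B PROOF OF THEOREM 2 AND COROLLARY 2

### B.1 Reductions

We may assume that $T$ is revealed with probability $\bar r=\min\{1,L\rho(Z)\}$, independently of $(T,Y)$ given $X$. Indeed, keeping each revealed treatment with probability $r(X,Y)/\bar r$ reproduces the original data.

Let $S=2T-1$ and $Y\in\{-1,1\}$. Given $X$, we assign to $(S,Y)$ the probability

$$
\tfrac14\big(1+Sa_1+Ya_2+SYa_3\big),\qquad a_3=a_1a_2+\vartheta(1-a_1^2),
$$

where $a_1,a_2,\vartheta$ are functions of $Z$. Drawing $T,Y_0,Y_1$ independently given $X$, with the implied conditional laws, gives Assumption 1 and

$$
e=(1+a_1)/2,\qquad m_0=a_2-\vartheta(1+a_1),\qquad\tau=2\vartheta.\tag{14}
$$

We use Assouad's lemma in the following form (Tsybakov, 2009, Section 2.7). Let laws of the data, possibly mixtures, be indexed by signs $\omega_Q$ attached to disjoint cubes. Suppose that the target function on $Q$ is $F_Q^+$ or $F_Q^-$ according to $\omega_Q$. Suppose also that changing one sign changes the law by squared Hellinger distance $H^2\le1/4$. Then every estimator has average squared $L^2$-risk at least $c\sum_Q\int_Q(F_Q^+-F_Q^-)^2p$.

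For $Q\in\mathcal Q$, we now write $h=h_Q$, $D=h^\gamma$, and $k=n\rho_Q$. As $Q$ is not resolved, it has one of three types:

- Type I: (2a) fails.
- Type II: (2a) holds and (2b) fails.
- Type III: (2a) and (2b) hold, and (2c) fails.

One type carries at least a third of $\epsilon_{\rm est}$, and we keep only the cubes of that type. If it is Type III and $\beta>\alpha$, we further keep only those with the side length that contributes most. This loses a factor $O(\log(2n))$, and nothing if $\rho$ is constant. It remains to prove the lower bound $c\sum h^dD^2$, with the sum taken over the retained cubes.

### B.2 Construction

Let $\psi$ be a fixed smooth bump, rescaled to $Q$. It takes values in $[0,1]$, is supported in the interior of $Q$, and equals one on the concentric cube of side $h/2$.

Choose a smooth function $\varphi$, supported in $(-1,1)^d$, with $\sum_{j\in\mathbb Z^d}\varphi(z-j)^2=1$. It is obtained by normalizing any such bump that is positive on $[-\frac12,\frac12]^d$. For a scale $\delta$, let

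$$
\xi(z)=\sum_j\lambda_j\varphi(z/\delta-j),
$$

where the $\lambda_j$ are independent uniform signs, drawn separately for each cube. Then $|\xi|\le2^{d/2}$ and $\mathbb E_\lambda\xi(z)^2=1$. Points at sup-distance at least $2\delta$ depend on disjoint sets of signs.

Let $c_0,c_1\in(0,1)$ be small constants, and write $\omega=\omega_Q$.

**Type I.** Set $a_1=a_2=0$ and $\vartheta=\omega c_0D\psi$.

**Type II.** Let $\delta=c_1D^{1/(\alpha+\beta)}$, $A_1=c_0\delta^\alpha$, and $A_2=c_0\delta^\beta$. Set

$$
a_1=A_1\psi\xi,\qquad a_2=\omega A_2\psi\xi,\qquad\vartheta=-\frac{\omega A_1A_2\psi^2}{1-A_1^2\psi^2}.
$$

Then

$$
a_3=\frac{\omega A_1A_2\psi^2(\xi^2-1)}{1-A_1^2\psi^2}.
$$

**Type III.** Let $\delta=c_1D^{1/(\alpha+s)}$, $A_1=c_0\delta^\alpha$, and $\vartheta_0=c_0\delta^{s-\alpha}$. By our selection, $\vartheta_0$ is the same for all retained cubes. Set $a_2=0$. For $\omega=-1$, set $a_1=0$ and $\vartheta=\vartheta_0$. For $\omega=1$, set

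$$
a_1=A_1\psi\xi,\qquad\vartheta=\frac{\vartheta_0}{1-A_1^2\psi^2}.
$$

In the latter case,

$$
a_3=\vartheta_0+\frac{\vartheta_0A_1^2\psi^2(1-\xi^2)}{1-A_1^2\psi^2}.
$$

Outside the retained cubes, $a_1=a_2=0$. There, $\vartheta$ equals $\vartheta_0$ for Type III and zero otherwise. In every case, $\tau$ does not depend on $\lambda$, and its two versions differ by at least $cD$ where $\psi=1$.

**Sparsity.** Put $N=n$ for Type II and $N=k$ for Type III. Divide the failing inequality in (2) by (2a), using $4\alpha/(\alpha+s)\le2$ for Type III. This gives

$$
N\delta^d\le c_1^d.\tag{15}
$$

Since $Nh^d\ge1$ by (2a), it follows that $\delta\le h$.

**Membership in $\mathcal M$.** Consider a smooth function supported inside $Q$ whose derivatives of order $j\le\lceil b\rceil$ are $O(c_0u^{b-j})$ for some $u\le1$. It lies in $H^b(Cc_0)$, and so does a sum of such functions over disjoint cubes.

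We apply this with $u=\delta$ to $a_1$ (for $b=\alpha$), and to $a_2$ and $\vartheta a_1$ (for $b=\beta$). For Type III, the last case uses $\vartheta_0A_1=c_0^2\delta^s\le c_0\delta^\beta$. We apply it with $u=h$ and $b=\gamma$ to $\vartheta$ minus its outside value. This uses $A_1A_2\le c_0D$ and $\vartheta_0A_1^2\le c_0D$.

Since $\gamma\ge\beta$, the triple (14) belongs to $\mathcal S$ for small $c_0$. We can also ensure that $a_1,a_2,a_3$ are at most $1/6$ in absolute value.

### B.3 Hellinger distances

Change one sign $\omega_Q$, and condition on all $(X_i,R_i)$, whose law does not depend on the signs. The records outside $Q$ form an independent factor common to both mixtures, so they can be dropped.

For Type I, only complete records contribute, and $H^2\lesssim c_0^2kh^dD^2\le c_0^2$.

For Type II, form a graph on the records in $Q$ by joining two of them if their representations are at sup-distance less than $2\delta$. For Type III, form this graph on the complete records only. The other records have independent uniform outcomes, because $a_2=0$, and can be dropped.

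Distinct connected components use disjoint signs $\lambda_j$, so both mixtures factor over the components. For a component of size $j$, the density with respect to the uniform law on its observed signs is

$$
\mathbb E_\lambda\prod_i\big(1+R_iS_ia_1(Z_i)+Y_ia_2(Z_i)+R_iS_iY_ia_3(Z_i)\big)\ \ge\ 2^{-j}.\tag{16}
$$

For $j=1$, this density does not depend on $\omega$, since $\mathbb E_\lambda\xi=0$ and $\mathbb E_\lambda\xi^2=1$. For $j\ge2$, we argue by type.

*Type II.* Expand (16) into at most $4^j$ monomials. Changing $\omega$ reverses the signs of $a_2$ and $a_3$. A monomial containing $a_3$ is $O(A_1A_2)$. A monomial without $a_3$ changes only if it has an odd number of factors $a_2$. By the symmetry $\lambda\mapsto-\lambda$, its mean then vanishes unless it also contains $a_1$.

Hence, the two densities differ by at most $C^j\Lambda$, where $\Lambda=A_1A_2$. They agree if the component has no complete record.

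*Type III.* For $\omega=1$, replacing every $a_3$ by $\vartheta_0$ changes (16) by at most $C^jA_1^2$. After this replacement, the monomials without $a_1$ sum to the density for $\omega=-1$. Those with exactly one factor $a_1$ have mean zero, and all others are $O(A_1^2)$.

Hence, the two densities differ by at most $C^j\Lambda$, where $\Lambda=A_1^2$.

*Counting components.* By the lower bound in (16), a component contributes at most $C^j\Lambda^2$ to $H^2$. It contributes only if $j\ge2$ and it contains a complete record.

To count such components, choose a complete record as the root, $j-1$ further records, and one of the $j^{j-2}$ spanning trees. A given record is complete and lies in $Q$ with probability at most $L^2\rho_Qh^d$. Each further record is a vertex adjacent to its parent in the tree with conditional probability at most $C(N/n)\delta^d$. The expected number of such components is therefore at most

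$$
Ckh^d\,\frac{j^{j-2}}{(j-1)!}\,(CN\delta^d)^{j-1}\le C^jkh^d(N\delta^d)^{j-1}.
$$

The constants $C$ here do not depend on $c_0$ or $c_1$. Squared Hellinger distance is subadditive over independent factors. For small $c_1$, (15) thus gives

$$
H^2\le\Lambda^2kh^d\sum_{j\ge2}C^j(N\delta^d)^{j-1}\lesssim\Lambda^2kNh^d\delta^d.
$$

The last expression equals $c_0^4knh^d\delta^{d+2(\alpha+\beta)}$ for Type II and $c_0^4k^2h^d\delta^{d+4\alpha}$ for Type III. It is at most $c_0^4$, because (2b) or (2c), respectively, fails. For small $c_0$, we obtain $H^2\le1/4$ for all three types. Assouad's lemma now proves Theorem 2. ∎

### B.4 Proof of Corollary 2

*Part 1.* Apply Theorem 1 with $\hat p=p$ and $\hat r=r$. Combine it with Theorem 2 and $\epsilon_{\rm est}\asymp\Delta(n_o)^2$.

*Part 2.* Delete the outcomes with $R=0$. The graph for Type II then involves complete records only, so the preceding proof applies with $N=k=n_o$ and with $kn$ replaced by $k^2$ in (2b). This gives the stated bound.

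*Part 3.* Apply Assouad's lemma to the target $m_0$, using a uniform dyadic partition and two constructions.

First, take the largest side $h$ with $n_oh^{d+2s}\le1$, and set $a_1=\omega c_0h^s\psi$, $a_2=0$, and $\vartheta\equiv c_0$. Only complete records are informative, so $H^2\lesssim c_0^2n_oh^{d+2s}\le c_0^2$. By (14), the two versions of $m_0$ differ by $2c_0^2h^s\psi$. The resulting lower bound is $ch^{2s}\asymp n_o^{-2s/(2s+d)}$.

Second, take the largest side $h$ with $nh^{d+2\beta}\le1$, and set $a_1=\vartheta=0$ and $a_2=\omega c_0h^\beta\psi$. Then $H^2\lesssim c_0^2nh^{d+2\beta}\le c_0^2$, and the lower bound is $ch^{2\beta}\asymp n^{-2\beta/(2\beta+d)}$.

For small $c_0$, both constructions lie in $\mathcal M$ by the argument in B.2. ∎
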